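\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A direct proof of the optimal rate of gradient related methods with fixed step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Uschmajew and Vandereycken (\emph{J.~Optim.~Theory~Appl.}, 194(1):364--373, 2022) on the decrease of function values in gradient related methods for smooth strongly convex functions. It applies the descent lemma and strong convexity at three auxiliary points. Interpolation inequalities, quasi-Newton matrices, and changes of the metric are not needed. The sharp rate of gradient descent, from which the original proof starts, is obtained as a special case, and so are the rates of variable metric and inexact gradient methods.
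\end{abstract}

\section{Introduction}

Let $\R^n$ carry an arbitrary inner product, and let $f\colon\R^n\to\R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$. For all $y,w\in\R^n$ we then have
\begin{equation}\label{eq:bounds}
\frac{\mu}{2}\|w\|^2\le f(y+w)-f(y)-\langle\nabla f(y),w\rangle\le\frac{L}{2}\|w\|^2 .
\end{equation}
The lower bound is the definition of strong convexity. The upper bound is the descent lemma, which follows by integrating the gradient along a segment. Averaging the lower bounds for $w=(1-\rho)p$ and $w=-\rho p$ at $y=v+\rho p$, with weights $\rho$ and $1-\rho$, gives the other familiar form of strong convexity,
\begin{equation}\label{eq:chord}
f(v+\rho p)\le\rho f(v+p)+(1-\rho)f(v)-\rho(1-\rho)\frac{\mu}{2}\|p\|^2,\qquad 0\le\rho\le1 .
\end{equation}
These are the only inequalities for $f$ that we will use. Throughout, $x^*$ is the minimizer of $f$, $x$ is the current point, and $g=\nabla f(x)$.

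For $0\le h\le 2/(L+\mu)$, the gradient step $x^+=x-hg$ obeys the sharp estimate
\begin{equation}\label{eq:GD}
f(x^+)-f(x^*)\le(1-h\mu)^2\,(f(x)-f(x^*)).
\end{equation}
It is due to de~Klerk, Glineur, and Taylor~\cite[Theorem~4.2]{dKGT17} for $h=2/(L+\mu)$, and to Taylor, Hendrickx, and Glineur~\cite[Theorem~3.3]{THG18} in general. Both proofs were found with the help of semidefinite programming. They combine three instances of the interpolation inequality from~\cite[Theorem~4]{THG17} and write the remainder as a sum of squares. Recently, Berg Thomsen et al.~\cite[Theorem~1]{BT26} reduced this remainder to one square by fitting $\mu$ and $L$ to the step size. A different argument of Cortild and Ketels~\cite[Theorem~3.1]{CK26} needs only a Polyak--\L ojasiewicz inequality instead of strong convexity, but gives~\eqref{eq:GD} only for $h\le1/L$.

The main result of Uschmajew and Vandereycken~\cite[Theorem~3.2]{UV22} extends~\eqref{eq:GD} to search directions that make an acute angle with the gradient. They construct a positive definite matrix of SR1 type that maps the direction to the gradient, compute its spectrum, transfer $\mu$ and $L$ to the inner product it induces, and invoke~\eqref{eq:GD} there. The simplest complete proof of their theorem that we know of therefore has four parts: the interpolation inequality, the identity from~\cite{BT26}, the change of the metric, and the SR1 construction.

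In this note the theorem is derived from~\eqref{eq:bounds} and~\eqref{eq:chord} directly. The idea is to write the errors before and after the step as $p+q$ and $\rho(p-q)$, where $\rho^2$ is the desired rate. In these variables the estimate separates into a term in $p$ and a term in $q$, and the convexity of one quadratic function shows that their sum is nonpositive. This is done in Section~\ref{sec:sector}. The theorem from~\cite{UV22} follows in Section~\ref{sec:related} by evaluating one inner product, and the other rates of that paper follow in the same way. All these rates are known; our contribution is the proof.

\section{Steps under a sector condition}\label{sec:sector}

We begin with an update $x^+=x-s$ in which the step satisfies
\begin{equation}\label{eq:sector}
\langle s-ag,\,s-bg\rangle\le0
\end{equation}
for some $0<a\le b$. In other words, $s$ lies in the ball that has the segment from $ag$ to $bg$ as a diameter. Inequalities of this form are called sector conditions in control theory; see, e.g.,~\cite{Gannot}. The case $a=b=h$ is the gradient step, so the following result contains~\eqref{eq:GD}.

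\begin{theorem}\label{thm:sector}
Let~\eqref{eq:sector} hold with $0<a\le b$ and $a\mu+bL\le2$. Then
\[
f(x^+)-f(x^*)\le(1-a\mu)^2\,(f(x)-f(x^*)).
\]
\end{theorem}

\begin{proof}
We may assume $x^*=0$ and $f(x^*)=0$. Since~\eqref{eq:bounds} remains true when $L$ is increased, we may also assume $a\mu+bL=2$. Then
\[
a\mu=1-\rho,\qquad bL=1+\rho
\]
with $0\le\rho<1$, and the claim is $f(x^+)\le\rho^2f(x)$. If $\rho=0$, then $\mu=L$ and $a=b=1/\mu$, so that $f=\frac{\mu}{2}\|\cdot\|^2$ and $x^+=0$. Let $\rho>0$, and define $p$ and $q$ by
\[
x=p+q,\qquad x^+=\rho(p-q).
\]

By~\eqref{eq:chord} with $v=-\rho q$,
\begin{equation}\label{eq:start}
f(x^+)\le\rho f(p-\rho q)+(1-\rho)f(-\rho q)-\rho(1-\rho)\tfrac{\mu}{2}\|p\|^2 .
\end{equation}
Since $p-\rho q=x-(1+\rho)q$ and $q=x-p$, the bounds~\eqref{eq:bounds} at $y=x$ and $y=0$ give
\begin{align}
f(p-\rho q)&\le f(x)-(1+\rho)\langle g,q\rangle+(1+\rho)^2\tfrac{L}{2}\|q\|^2,\label{eq:one}\\
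f(-\rho q)&\le\rho^2\tfrac{L}{2}\|q\|^2,\label{eq:two}\\
f(x)-\langle g,p\rangle+\tfrac{\mu}{2}\|p\|^2\le f(q)&\le\tfrac{L}{2}\|q\|^2.\label{eq:three}
\end{align}
Insert~\eqref{eq:one} and~\eqref{eq:two} into~\eqref{eq:start} and divide by $\rho$:
\[
\rho^{-1}f(x^+)\le f(x)-(1+\rho)\langle g,q\rangle+(1+3\rho)\tfrac{L}{2}\|q\|^2-(1-\rho)\tfrac{\mu}{2}\|p\|^2 .
\]
Subtract $\rho f(x)$, and bound the remaining term $(1-\rho)f(x)$ by~\eqref{eq:three}. With $\varphi(y)=\langle y,y-g\rangle$, the result is
\begin{equation}\label{eq:key}
\begin{aligned}
\rho^{-1}f(x^+)-\rho f(x)&\le(1+\rho)\bigl(L\|q\|^2-\langle g,q\rangle\bigr)-(1-\rho)\bigl(\mu\|p\|^2-\langle g,p\rangle\bigr)\\
&=b\,\varphi(Lq)-a\,\varphi(\mu p).
\end{aligned}
\end{equation}

By~\eqref{eq:sector} we can write $s=ag+(b-a)e$ with $\varphi(e)\le0$, taking $e=0$ if $a=b$. On the other hand, $s=x-x^+=a\mu p+bLq$. Hence
\[
bLq=a(g-\mu p)+(b-a)e .
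\]
The function $\varphi$ is convex and satisfies $\varphi(g-y)=\varphi(y)$, so
\[
b\,\varphi(Lq)\le a\,\varphi(g-\mu p)+(b-a)\varphi(e)\le a\,\varphi(\mu p).
\]
Thus the right side of~\eqref{eq:key} is nonpositive.
\end{proof}

For later use, note that
\begin{equation}\label{eq:kappa}
1-a\mu=\frac{bL-a\mu}{bL+a\mu}=\frac{\kappa-1}{\kappa+1},\quad\kappa=\frac{L}{\mu}\,\frac{b}{a},\qquad\text{if } a\mu+bL=2 .
\end{equation}

The choice of $p$ and $q$ comes from the quadratic worst case, in which they are eigenvectors of the Hessian for $\mu$ and $L$, and the step multiplies them by $\rho$ and $-\rho$. A sharp proof should therefore use strong convexity only along $p$ and smoothness only along $q$, as~\eqref{eq:start}--\eqref{eq:three} do. This is also why no mixed term $\langle p,q\rangle$ occurs and no norm of a sum has to be expanded. For the gradient step even the convexity of $\varphi$ is unnecessary: there $Lq=g-\mu p$, and the two terms in~\eqref{eq:key} cancel.

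\begin{remark}
Several ingredients have precedents. Increasing $L$ until the step size becomes optimal is the device of~\cite[Section~4.1.2]{BT26}, and its counterpart for $\mu$ appears in~\cite[Section~1]{UV22}. The weights $\rho$, $1-\rho$, and $\rho(1-\rho)$ with which~\eqref{eq:one}--\eqref{eq:three} enter the bound for $f(x^+)$ are the multipliers of the interpolation inequalities in~\cite{dKGT17,THG18,BT26}. Comparing an upper and a lower bound at an auxiliary point is the classical way of deriving such inequalities; cf.~\cite[Theorem~2.1.5]{Nesterov}. There the point is optimized and depends on two gradients. Here the points are fixed combinations of $x$, $x^+$, and $x^*$, and the direction of the step plays no role until after~\eqref{eq:key}.
\end{remark}

\section{Gradient related methods}\label{sec:related}

We turn to the update $x^+=x-hd$, where the angle and the length of $d$ relative to the gradient are given by
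\begin{equation}\label{eq:angle}
\langle g,d\rangle=\cos\theta\,\|g\|\,\|d\|,\qquad\|d\|=c\,\|g\|,
\end{equation}
with $\theta\in[0,\pi/2)$ and $c>0$. The following is the main result of~\cite{UV22}.

\begin{theorem}[{\cite[Theorem~3.2]{UV22}}]\label{thm:main}
Let $d$ satisfy~\eqref{eq:angle}, and let
\[
0\le h\le\bar h=\frac{2\cos\theta}{Lc(1+\sin\theta)+\mu c(1-\sin\theta)} .
\]
Then
\[
f(x^+)-f(x^*)\le\left(1-\frac{h\mu c(1-\sin\theta)}{\cos\theta}\right)^2(f(x)-f(x^*)).
\]
At $h=\bar h$ the factor on the right equals
\[
\left(\frac{\kappa_{f,\theta}-1}{\kappa_{f,\theta}+1}\right)^2,\qquad\kappa_{f,\theta}=\frac{L}{\mu}\,\frac{1+\sin\theta}{1-\sin\theta}.
\]
\end{theorem}

\begin{proof}
There is nothing to show for $h=0$. For $h>0$ put $s=hd$ and
\begin{equation}\label{eq:ab}
a=hc\,\frac{1-\sin\theta}{\cos\theta},\qquad b=hc\,\frac{1+\sin\theta}{\cos\theta}.
\end{equation}
Then $ab=h^2c^2$ and $a+b=2hc/\cos\theta$, so~\eqref{eq:angle} gives
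\[
\langle s-ag,s-bg\rangle=\bigl(h^2c^2-(a+b)hc\cos\theta+ab\bigr)\|g\|^2=0 .
\]
Since $a\mu+bL=2h/\bar h\le2$, Theorem~\ref{thm:sector} and~\eqref{eq:kappa} apply.
\end{proof}

For $n\ge2$ the factor at $h=\bar h$ is attained, essentially by~\cite[Example~5.2]{dKGT17}. Let $f$ be a quadratic form in our class whose Hessian has orthonormal eigenvectors $u_1,u_2$ for the eigenvalues $\mu,L$. With $a,b$ from~\eqref{eq:ab}, take
\[
p=\frac{\sqrt b}{\mu}\,u_1,\qquad q=\frac{\sqrt a}{L}\,u_2,\qquad x=p+q,\qquad s=a\mu p+bLq .
\]
Then $\|g\|^2=a+b$, $\|s\|^2=ab(a+b)$, and $\langle g,s\rangle=2ab$, so $d=s/\bar h$ satisfies~\eqref{eq:angle}. Moreover, $x^+=\rho(p-q)$ with $\rho=1-a\mu$, and hence $f(x^+)=\rho^2f(x)$.

\begin{remark}
Suppose that only bounds $\theta\le\theta'<\pi/2$ and $0<c_1\le c\le c_2$ are known. The function $(1+\sin\theta)/\cos\theta$ is increasing and $(1-\sin\theta)/\cos\theta$ is its reciprocal. The numbers in~\eqref{eq:ab} therefore lie between
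\[
a'=hc_1\frac{1-\sin\theta'}{\cos\theta'}\qquad\text{and}\qquad b'=hc_2\frac{1+\sin\theta'}{\cos\theta'} .
\]
Extending a diameter enlarges the ball, so~\eqref{eq:sector} also holds with $a',b'$. Theorem~\ref{thm:sector} gives the factor $(1-a'\mu)^2$ for all $h>0$ with $a'\mu+b'L\le2$. Together with~\eqref{eq:kappa}, this is~\cite[Theorem~3.4]{UV22}.
\end{remark}

\section{Variable metric and inexact gradient methods}

The two remaining methods studied in~\cite{UV22} only require other values of $a$ and $b$.

\begin{theorem}[{\cite[Theorems~2.1 and~4.2]{UV22}}]\label{thm:other}
Consider $x^+=x-hd$ in one of the following situations.
\begin{enumerate}
\item[(i)] $d=A^{-1}g$, where $A$ is self-adjoint with spectrum in $[\lambda,\Lambda]\subset(0,\infty)$. Put $\alpha=1/\Lambda$ and $\beta=1/\lambda$.
\item[(ii)] $\|d-g\|\le\varepsilon\|g\|$ with $0\le\varepsilon<1$. Put $\alpha=1-\varepsilon$ and $\beta=1+\varepsilon$.
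\end{enumerate}
For $0\le h\le\bar h=2/(\alpha\mu+\beta L)$ we have
\[
f(x^+)-f(x^*)\le(1-h\alpha\mu)^2\,(f(x)-f(x^*)).
\]
At $h=\bar h$ the factor equals $(\kappa-1)^2/(\kappa+1)^2$ with $\kappa=\beta L/(\alpha\mu)$.
\end{theorem}

\begin{proof}
The product $\langle d-\alpha g,d-\beta g\rangle$ equals $\langle g,(A^{-1}-\alpha I)(A^{-1}-\beta I)g\rangle$ in case~(i) and $\|d-g\|^2-\varepsilon^2\|g\|^2$ in case~(ii). Both are nonpositive. For $h>0$, apply Theorem~\ref{thm:sector} and~\eqref{eq:kappa} with $s=hd$, $a=h\alpha$, and $b=h\beta$.
\end{proof}

In case~(ii), $\bar h$ is nonincreasing in $\varepsilon$. For $g\ne0$ one may thus replace $\varepsilon$ in the factor $(1-h\alpha\mu)^2$ by the actual error $\|d-g\|/\|g\|$, as is done in~\cite[Theorem~4.2]{UV22}. Conversely, every step satisfying~\eqref{eq:sector} is of type~(ii) with $h=(a+b)/2$ and $\varepsilon=(b-a)/(b+a)$, so Theorem~\ref{thm:sector} is a reformulation of the known rate for inexact gradients. In~\cite{UV22} that rate is deduced from~\eqref{eq:GD} using a reflection matrix and a change of the metric. An earlier computer-assisted proof is in~\cite[Theorem~5.3]{dKGT20}. It is stated for a restricted range of parameters, but extends to the full range according to~\cite[Remark~1.6]{Gannot}.

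\section{Conclusions}

The optimal rate of gradient related methods with fixed step sizes follows from the descent lemma and the definition of strong convexity, once the old and the new error are written as $p+q$ and $\rho(p-q)$. The search direction enters only in the last step, through the sector condition~\eqref{eq:sector}. For this reason, exact, preconditioned, inexact, and gradient related steps are all covered by one argument in the original inner product.

\end{document}
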